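\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}

\newcommand{\DD}{\mathcal D}
\newcommand{\XX}{\mathcal X}
\newcommand{\PP}{\mathcal P}
\newcommand{\KK}{\mathcal K}
\newcommand{\EMD}{\mathit{EMD}}
\newcommand{\Lm}{L_{max}}

\begin{document}

\title{The Security Margin Theorem: a Short Proof by Sampling the Transportation Map}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Barni and Tondi on
testing between two memoryless sources when an attacker may distort the output
of one of them. The theorem identifies the best false negative error exponent
with the minimum of a divergence over a ball in Earth Mover Distance. The
original argument approximates transportation maps by types, and then studies
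the geometry of the set of sources that can be disguised. We avoid both steps by
drawing independent samples from a transportation map and changing measure. The
proof holds for every additive distortion and needs no assumption on the
supports of the sources. The same argument covers the game with training data,
and the theorem for the $L_\infty$ distance follows as a special case.
\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{etectors} used in multimedia forensics, steganalysis or
intrusion detection often work on data that an opponent has edited in order to
mislead them. A basic model of this situation is the source identification game
of Barni and Tondi \cite{BT13}. A Defender (D) observes $n$ symbols and tests
whether they come from a memoryless source $P_X$, keeping the false positive
probability below $2^{-\lambda n}$. An Attacker (A) holds a sequence emitted by
another source $P_Y$ and edits it, with average distortion at most $\Lm$, in the
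hope of having it accepted. The probability that A succeeds is the false
negative probability $P_{fn}$.

In \cite{BT14}, the same authors establish the analogue of Stein's lemma for
this game. Their main result (Theorem 3 there) is that, at the equilibrium,
\begin{equation}
\label{eq.main}
\lim_{\lambda\to0}\ \lim_{n\to\infty}-\frac1n\log P_{fn}
=\min_{P:\ \EMD(P,P_X)\le\Lm}\DD(P\|P_Y),
\end{equation}
where $\EMD$ is the Earth Mover Distance. Thus both error probabilities can
decay exponentially if and only if $\Lm<\EMD(P_Y,P_X)$, a threshold which they
call the security margin.

The proof of \eqref{eq.main} in \cite{BT14} has two layers. The inner limit is
imported from \cite{BT13}, where a Sanov-type argument is combined with a
density lemma: the types that A can disguise become dense in a certain
indistinguishability region. The outer limit rests on a geometric lemma on the
convergence of these regions as $\lambda\to0$, which in turn uses the continuity
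and convexity of the value of a linear program. Later work treats more general
games, again by the method of types. An attacker who is active under both
hypotheses is studied in \cite{TMB}. Corrupted training data are handled in
\cite{BT17} through a Sanov theorem for sequences of sets, in which
approximability by types is a hypothesis to be verified. A general account of
the subject is given in \cite{Mono}.

\subsection{Contribution}

Two observations make the density lemma and the geometric lemma unnecessary.
First, a transportation map need not be approximated by types, because it can be
\emph{sampled}. Independent samples meet the distortion constraint with
probability at least $1/2-o(1)$, and a constant factor does not affect an
exponent. Second, the exponent for fixed $\lambda$ should be written as an
infimum over maps subject to a \emph{strict} divergence constraint. The upper
and lower bounds then give the same expression, so no set has to be compared
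with its closure. The limit in $\lambda$ is obtained by extracting one
convergent subsequence. In this way we obtain the following.

\begin{enumerate}
\item A complete proof of \eqref{eq.main}, including the existence of the inner
limit for every $\lambda>0$ (Theorem \ref{th.ks}, Section \ref{sec.SM}). Its
probabilistic tools are a union bound over types, the law of large numbers and
the central limit theorem. It uses no result of \cite{BT13,BT14}, and nothing
about the $\EMD$ beyond its definition. It also shows that D gains nothing from
tests that go beyond first order statistics.
\item A proof, by the same steps, of the version with training data
\cite[Theorem 6]{BT14} (Theorem \ref{th.tr}, Section \ref{sec.tr}).
\item A reduction of the $L_\infty$ version \cite[Theorem 7]{BT14} to the
additive one (Theorem \ref{th.inf}, Section \ref{sec.inf}). In \cite{BT14} this
case requires new versions of both lemmas.
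\end{enumerate}

The individual devices are classical. The change of measure is the one in the
converse part of Stein's lemma \cite{CT}, and the use of the central limit
theorem at the boundary of a constraint comes from the textbook proof of
Cram\'er's theorem \cite{dH}. Exponents written as minima over joint
distributions appear in \cite{TMB}. For unrestricted tests, minimizing $P_{fn}$
is an isoperimetric problem in a product space. Ahlswede and Zhang \cite{AZ} and
Yu \cite{Yu} treat its harder version, for sets of exponentially small
probability, by means of the inherently typical subset lemma. Their formula
reduces to the right-hand side of \eqref{eq.main} when the exponent of the set
is zero. What we offer is therefore a shorter route to a known formula.

Section \ref{sec.not} fixes the notation and Section \ref{sec.game} describes
the game. The whole proof of the main theorem is in Section \ref{sec.SM}.
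Sections \ref{sec.tr} and \ref{sec.inf} contain the two extensions, and Section
\ref{sec.conc} concludes. The appendix, which the proofs do not use, compares
different descriptions of the exponent for fixed $\lambda$.

\section{Notations and definitions}
\label{sec.not}

Let $\XX$ be an alphabet of $k<\infty$ symbols and $\PP$ the set of probability
mass functions (pmf's) on it. A pmf and its product measures are denoted by the
same letter. Logarithms are in base 2, and we set $-\log0=\infty$ and
$\inf\emptyset=\min\emptyset=\infty$.

The divergence $\DD(P\|Q)=\sum_aP(a)\log\frac{P(a)}{Q(a)}$ is nonnegative and
vanishes only for $P=Q$. As a function of $P$, it is continuous on the closed
set of pmf's whose support lies in that of $Q$, and infinite elsewhere. In
particular it is lower semicontinuous.

We write $P_{x^n}$ for the type (empirical pmf) of $x^n\in\XX^n$, and $T(P)$ for
the set of sequences of type $P$. Every $x^n\in T(P)$ satisfies
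$Q(x^n)=2^{-n\DD(P\|Q)}P(x^n)$, so that
\begin{equation}
\label{eq.class}
Q(T(P))\le2^{-n\DD(P\|Q)}.
\end{equation}
There are at most $(n+1)^k$ types. Hence, for $B\subseteq\XX^n$,
\begin{equation}
\label{eq.count}
\DD(P_{x^n}\|Q)\ge a\ \text{ for all }x^n\in B
\quad\Longrightarrow\quad Q(B)\le(n+1)^k\,2^{-na}.
\end{equation}

Fix any function $d:\XX\times\XX\to[0,\infty)$ and any $\Lm\ge0$, and let
$d(y^n,z^n)=\sum_{i=1}^nd(y_i,z_i)$. A \emph{transportation map} is a pmf $S$ on
$\XX\times\XX$. Its first and second marginals are $S_Y$ and $S_Z$, and its cost
is $d(S)=\sum_{i,j}S(i,j)d(i,j)$. The maps within the budget form the compact
set
\begin{equation}
\KK=\{S:\ d(S)\le\Lm\}.
\end{equation}
Note that $d(y^n,z^n)\le n\Lm$ if and only if the joint type of $(y^n,z^n)$
belongs to $\KK$. Finally, $\EMD(P,Q)$ is the least cost of a map with $S_Y=P$
and $S_Z=Q$, and
\begin{equation}
\label{eq.Gamma}
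\Gamma(Q,\Lm)=\{P\in\PP:\EMD(P,Q)\le\Lm\}=\{S_Y:\ S\in\KK,\ S_Z=Q\}.
\end{equation}

\section{The source identification game with known sources}
\label{sec.game}

\emph{Defender's strategies.} D selects an acceptance region
$\Lambda^n\subseteq\XX^n$, whose false positive probability is
$P_{fp}(\Lambda^n)=1-P_X(\Lambda^n)$. In \cite{BT13,BT14} the region must be a
union of type classes with $P_{fp}\le2^{-\lambda n}$.

\emph{Attacker's strategies.} Given $y^n$ drawn from $P_Y$, A replaces it with a
sequence $z^n$ such that $d(y^n,z^n)\le n\Lm$.

\emph{The payoff.} An optimal attack on $\Lambda^n$ succeeds exactly on the set
\begin{equation}
W(\Lambda^n)=\{y^n:\ d(y^n,z^n)\le n\Lm\text{ for some }z^n\in\Lambda^n\},
\end{equation}
so that $P_{fn}(\Lambda^n)=P_Y(W(\Lambda^n))$.

\emph{Equilibrium point.} In the profile to which \eqref{eq.main} refers, D uses
Hoeffding's test \cite{Hoef}
\begin{equation}
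\label{eq.region}
\Lambda^n_\lambda=\{z^n:\ \DD(P_{z^n}\|P_X)<\lambda-\kappa_n\},
\qquad\kappa_n=\frac{k\log(n+1)}{n},
\end{equation}
and A minimizes $\DD(P_{z^n}\|P_X)$ within the budget. This attack succeeds
whenever any attack does, so $P_{fn}$ in \eqref{eq.main} is
$P_{fn}(\Lambda^n_\lambda)$. By \eqref{eq.count},
$P_{fp}(\Lambda^n_\lambda)\le(n+1)^{2k}2^{-\lambda n}$, so the test has false
positive exponent at least $\lambda$. We take \eqref{eq.region} only as a
definition. That no other tests do better as $\lambda\to0$ is part of what we
prove.

\section{The security margin}
\label{sec.SM}

\subsection{Sampling a transportation map}

The following lemma turns a single map into a bound on the exponent.

\begin{lemma}
\label{lem}
Let $S\in\KK$, and let $\Lambda^n\subseteq\XX^n$ be any sets with
$\liminf_nS_Z(\Lambda^n)>1/2$. Then
\begin{equation}
\limsup_{n\to\infty}-\frac1n\log P_{fn}(\Lambda^n)\le\DD(S_Y\|P_Y).
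\end{equation}
\end{lemma}

\begin{proof}
We may assume that $a=\DD(S_Y\|P_Y)$ is finite. Fix $\delta>0$, draw $n$
independent pairs $(\tilde y_i,\tilde z_i)$ from $S$, and consider the three
events
\begin{equation}
\label{eq.events}
d(\tilde y^n,\tilde z^n)\le n\Lm,\qquad
\tilde z^n\in\Lambda^n,\qquad
P_Y(\tilde y^n)\ge2^{-n(a+\delta)}S_Y(\tilde y^n).
\end{equation}
The first occurs whenever the i.i.d.\ sum $d(\tilde y^n,\tilde z^n)$ is at most
its mean $n\,d(S)$. The probability of this tends to $1/2$ by the central limit
theorem, or equals 1 if the variance is zero. The second has probability
$S_Z(\Lambda^n)$. The third has probability tending to 1, by the law of large
numbers for the variables $\log(S_Y(\tilde y_i)/P_Y(\tilde y_i))$, whose mean is
$a$. Hence there is $\gamma>0$ such that, for large $n$, the three events occur
together with probability at least $\gamma$.

When they do, $\tilde y^n$ lies in the set $G$ of those sequences in
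$W(\Lambda^n)$ that satisfy the third condition. Therefore
\[
P_{fn}(\Lambda^n)\ge P_Y(G)\ge2^{-n(a+\delta)}S_Y(G)\ge\gamma\,2^{-n(a+\delta)},
\]
and the claim follows since $\delta$ is arbitrary.
\end{proof}

\subsection{The best achievable false negative exponent}

\begin{theorem}
\label{th.ks}
Let $P_X,P_Y\in\PP$ and
$\varepsilon_0=\min_{P\in\Gamma(P_X,\Lm)}\DD(P\|P_Y)\in[0,\infty]$.
\begin{enumerate}
\item For every $\lambda>0$, the sequence
$-\frac1n\log P_{fn}(\Lambda^n_\lambda)$ converges to
\begin{equation}
\label{eq.eps}
\varepsilon(\lambda)=\inf\{\DD(S_Y\|P_Y):\ S\in\KK,\ \DD(S_Z\|P_X)<\lambda\}.
\end{equation}
\item $\lim_{\lambda\to0}\varepsilon(\lambda)=\varepsilon_0$, that is,
\eqref{eq.main} holds.
\item Any regions $\Lambda^n$ with $\limsup_nP_{fp}(\Lambda^n)<1/2$, whether or
not they are unions of type classes, satisfy
$\limsup_n-\frac1n\log P_{fn}(\Lambda^n)\le\varepsilon_0$.
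\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq.Gamma},
\begin{equation}
\label{eq.eps0}
\varepsilon_0=\min\{\DD(S_Y\|P_Y):\ S\in\KK,\ S_Z=P_X\}.
\end{equation}
Unless the set is empty, this minimum is attained, by compactness and lower
semicontinuity.

1) Let $y^n\in W(\Lambda^n_\lambda)$, and choose $z^n\in\Lambda^n_\lambda$ with
$d(y^n,z^n)\le n\Lm$. The joint type of $(y^n,z^n)$ is feasible in
\eqref{eq.eps}, so $\DD(P_{y^n}\|P_Y)\ge\varepsilon(\lambda)$. By
\eqref{eq.count},
\[
P_{fn}(\Lambda^n_\lambda)\le(n+1)^k\,2^{-n\varepsilon(\lambda)},
\]
and the lower limit of the sequence is at least $\varepsilon(\lambda)$.

Conversely, let $S$ be feasible in \eqref{eq.eps} and draw $\tilde z^n$ from
$S_Z$. Its type is supported within the support of $P_X$ and tends to $S_Z$ in
probability. Thus $\DD(P_{\tilde z^n}\|P_X)$ tends in probability to
$\DD(S_Z\|P_X)<\lambda$. Since $\kappa_n\to0$, we get
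$S_Z(\Lambda^n_\lambda)\to1$. By Lemma \ref{lem}, the upper limit is at most
$\DD(S_Y\|P_Y)$ for every feasible $S$, hence at most $\varepsilon(\lambda)$.

2) A map feasible in \eqref{eq.eps0} is feasible in \eqref{eq.eps} for every
$\lambda>0$. So, as $\lambda$ decreases to 0, $\varepsilon(\lambda)$ increases
to a limit $\ell\le\varepsilon_0$. If $\ell=\infty$ we are done. Otherwise
choose $S^{(m)}\in\KK$, $m\ge1$, with
\[
\DD(S^{(m)}_Z\|P_X)<1/m,\qquad\DD(S^{(m)}_Y\|P_Y)\le\ell+1/m,
\]
and let $S\in\KK$ be the limit of a subsequence. Lower semicontinuity gives
$\DD(S_Z\|P_X)=0$ and $\DD(S_Y\|P_Y)\le\ell$. Thus $S_Z=P_X$, and
$\varepsilon_0\le\ell$.

3) Apply Lemma \ref{lem} to each map feasible in \eqref{eq.eps0}.
\end{proof}

Since the minimum is attained, $\varepsilon_0=0$ if and only if
$P_Y\in\Gamma(P_X,\Lm)$. Two positive exponents are therefore achievable exactly
when $\Lm<\EMD(P_Y,P_X)$, which is the security margin of \cite{BT14}.

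The constant $1/2$ supplied by the central limit theorem cannot be increased.
Take $\XX=\{0,1\}$, $P_X$ uniform, $P_Y(0)=1$, Hamming distortion and $\Lm=1/2$,
so that $\varepsilon_0=0$. The test that accepts the sequences with more than
$n/2$ ones has $P_{fp}\to1/2$ and $P_{fn}=0$.

\section{Extension to source identification with training data}
\label{sec.tr}

\subsection{The game with training data}

In the game of \cite{BTtr}, the players know $P_X$ only through a common
training sequence $t^N$, drawn from $P_X$ independently of the observed
sequence. Here $N=cn$ with $c>0$ fixed, and $n$ runs over the lengths for which
$N$ is an integer. An acceptance region $\Lambda^n$ is now a set of pairs
$(z^n,t^N)$, and the false positive constraint must hold whichever source
generates the pair. The set $W(\Lambda^n)$ consists of the pairs $(y^n,t^N)$ for
which some $z^n$ satisfies $d(y^n,z^n)\le n\Lm$ and $(z^n,t^N)\in\Lambda^n$. Its
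probability under $P_Y(y^n)P_X(t^N)$ is $P_{fn}(\Lambda^n)$.

The equilibrium test uses Gutman's statistic \cite{Gut}
\begin{equation}
h_c(P,Q)=\DD(P\|M)+c\,\DD(Q\|M),\qquad M=\frac{P+cQ}{1+c},
\end{equation}
and has acceptance region
\begin{equation}
\Lambda^n_{tr,\lambda}=\Big\{(z^n,t^N):\
h_c(P_{z^n},P_{t^N})<\lambda-\tfrac1n\log p_n\Big\},
\qquad p_n=(n+1)^k(N+1)^k.
\end{equation}
The function $h_c$ vanishes exactly when $P=Q$. It is jointly continuous, being
equal to $(1+c)H(M)-H(P)-cH(Q)$, where $H$ is the entropy. Moreover,
$\DD(P\|R)+c\,\DD(Q\|R)=h_c(P,Q)+(1+c)\DD(M\|R)\ge h_c(P,Q)$ for every $R$.
Summing \eqref{eq.class} over the at most $p_n$ pairs of types therefore gives
$P_{fp}\le p_n^2\,2^{-\lambda n}$ under every source $R$.

\subsection{Security margin with training data}

\begin{theorem}
\label{th.tr}
For every $\lambda>0$ the inner limit below exists, and
\begin{equation}
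\label{eq.tr}
\lim_{\lambda\to0}\ \lim_{n\to\infty}-\frac1n\log P_{fn}(\Lambda^n_{tr,\lambda})
=\min_{R\in\PP}\Big[c\,\DD(R\|P_X)+\min_{P\in\Gamma(R,\Lm)}\DD(P\|P_Y)\Big].
\end{equation}
No sequence of regions whose false positive probability tends to 0 under every
source has a larger false negative exponent.
\end{theorem}

\begin{proof}
Put $J(S,R)=\DD(S_Y\|P_Y)+c\,\DD(R\|P_X)$. By \eqref{eq.Gamma}, the right-hand
side of \eqref{eq.tr} is $J_0=\min_{S\in\KK}J(S,S_Z)$. Let
\begin{equation}
\label{eq.epstr}
\varepsilon_{tr}(\lambda)=\inf\{J(S,R):\ S\in\KK,\ R\in\PP,\ h_c(S_Z,R)<\lambda\}.
\end{equation}
If $(y^n,t^N)\in W(\Lambda^n_{tr,\lambda})$ and $z^n$ is a successful attack,
then the joint type of $(y^n,z^n)$ and the type of $t^N$ form a feasible pair.
Summing \eqref{eq.class} over pairs of types gives
$P_{fn}(\Lambda^n_{tr,\lambda})\le p_n2^{-n\varepsilon_{tr}(\lambda)}$.

For the opposite bound, take $S\in\KK$ and $R\in\PP$ with $J=J(S,R)<\infty$, and
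fix $\delta>0$. Draw $(\tilde y^n,\tilde z^n)$ from $S$ and, independently,
$\tilde t^N$ from $R$. Suppose that the regions $\Lambda^n$ satisfy
\begin{equation}
\label{eq.acc}
\Pr\{(\tilde z^n,\tilde t^N)\in\Lambda^n\}\to1.
\end{equation}
The first event in \eqref{eq.events} has probability at least $1/2-o(1)$. By the
law of large numbers,
\[
P_Y(\tilde y^n)P_X(\tilde t^N)\ge2^{-n(J+\delta)}S_Y(\tilde y^n)R(\tilde t^N)
\]
with probability tending to 1. Summing this inequality over the pairs in
$W(\Lambda^n)$ that satisfy it yields
$P_{fn}(\Lambda^n)\ge(1/2-o(1))\,2^{-n(J+\delta)}$. So \eqref{eq.acc} implies
$\limsup_n-\frac1n\log P_{fn}(\Lambda^n)\le J(S,R)$.

By the law of large numbers and the continuity of $h_c$, condition
\eqref{eq.acc} holds for $\Lambda^n_{tr,\lambda}$ whenever $h_c(S_Z,R)<\lambda$.
Hence the inner limit exists and equals $\varepsilon_{tr}(\lambda)$. Condition
\eqref{eq.acc} also holds when $R=S_Z$ and the false positive probability of
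$\Lambda^n$ tends to 0 under $R$. This proves the last assertion.

Finally, the pairs $(S,S_Z)$ with $S\in\KK$ are always feasible in
\eqref{eq.epstr}, so $\varepsilon_{tr}(\lambda)$ increases to a limit
$\ell\le J_0$ as $\lambda$ decreases to 0. If $\ell<\infty$, choose for each $m$
a pair in $\KK\times\PP$ with $h_c<1/m$ and $J\le\ell+1/m$. A limit point
$(S,R)$ has $h_c(S_Z,R)=0$ and $J(S,R)\le\ell$. Thus $R=S_Z$ and $J_0\le\ell$.
\end{proof}

We have $J_0=0$ if and only if some $S\in\KK$ has marginals $P_Y$ and $P_X$, so
the security margin is again $\EMD(P_Y,P_X)$.

\section{The security margin with $L_\infty$ distance}
\label{sec.inf}

Now let $\XX\subset\mathbb R$, and let the constraint on A be
$\max_i|y_i-z_i|\le\Lm$. We encode it by a cost with values in $\{0,1\}$, a
device that goes back to Strassen \cite{Str} and is familiar in adversarial
classification \cite{PJ}.

Let $C_P$ be the cumulative distribution function of $P$, and let
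$C_P^{-1}(u)=\min\{x:C_P(x)\ge u\}$. The north-west corner map $S^{NWC}_{PQ}$
matches the masses of $P$ and $Q$ in increasing order. In other words, it is the
law of $(C_P^{-1}(u),C_Q^{-1}(u))$ for $u$ uniform on $(0,1)$.

\begin{theorem}
\label{th.inf}
Under the $L_\infty$ constraint, Theorems \ref{th.ks} and \ref{th.tr} hold with
$\KK$ the set of maps supported on $\{(i,j):|i-j|\le\Lm\}$, and with
$\Gamma(Q,\Lm)$ replaced by
\begin{equation}
\Gamma_{L_\infty}(Q,\Lm)=\Big\{P\in\PP:\
\max_{(i,j):\,S^{NWC}_{PQ}(i,j)\ne0}|i-j|\le\Lm\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
Let $d'(i,j)=1$ if $|i-j|>\Lm$, and $d'(i,j)=0$ otherwise. The $L_\infty$
constraint is the additive constraint $d'(y^n,z^n)\le0$. Both theorems apply to
$d'$ with budget 0, and $\KK$ is then the set in the statement.

By \eqref{eq.Gamma}, it remains to check that if some $S\in\KK$ has marginals
$P$ and $Q$, then $S^{NWC}_{PQ}\in\KK$. The existence of $S$ gives
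$C_Q(x+\Lm)\ge C_P(x)$ for all real $x$. Taking $x=C_P^{-1}(u)$, we obtain
$C_Q^{-1}(u)\le C_P^{-1}(u)+\Lm$. The same holds with $P$ and $Q$ exchanged, so
$|C_P^{-1}(u)-C_Q^{-1}(u)|\le\Lm$ for all $u$.
\end{proof}

\section{Conclusions}
\label{sec.conc}

The security margin theorem follows from a correspondence between attacks and
transportation maps. A successful attack yields a feasible map, namely its joint
type. A feasible map yields, by sampling, a successful attack with probability
bounded away from zero, and the change of measure from $S_Y$ to $P_Y$ costs
$\DD(S_Y\|P_Y)$ in the exponent. Neither direction depends on the shape of the
indistinguishability region, which is why training data and the $L_\infty$
distance require no further tools.

\appendix[Other descriptions of the exponent for fixed $\lambda$]

In \cite[Theorem 2]{BT14} the exponent for fixed $\lambda$ is given by
\eqref{eq.eps} with $\le\lambda$ in place of $<\lambda$. Call this quantity
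$\bar\varepsilon(\lambda)$. One may also consider the exact value $v_n(\lambda)$
of the game, that is, the least $P_{fn}(\Lambda^n)$ over unions of type classes
with $P_{fp}\le2^{-\lambda n}$. Both lead to the same statement \eqref{eq.main}.

\begin{property}
The equalities
$\lim_n-\frac1n\log v_n(\lambda)=\bar\varepsilon(\lambda)=\varepsilon(\lambda)$
hold for all $\lambda>0$ if $\varepsilon_0<\infty$, and for all sufficiently
small $\lambda>0$ if $\varepsilon_0=\infty$.
\end{property}

\begin{proof}
Let $\lambda'>\lambda$. Clearly
$\varepsilon(\lambda')\le\bar\varepsilon(\lambda)\le\varepsilon(\lambda)$. For
large $n$, the region $\Lambda^n_{\lambda'}$ is allowed in the definition of
$v_n(\lambda)$. On the other hand,
$P_X(T(P))\ge(n+1)^{-k}2^{-n\DD(P\|P_X)}$ for every type $P$
\cite[Theorem 11.1.4]{CT}. Each type class in $\Lambda^n_\lambda$ thus has
probability greater than $2^{-\lambda n}$, and every allowed region contains
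$\Lambda^n_\lambda$. By Theorem \ref{th.ks}, all limit points of
$-\frac1n\log v_n(\lambda)$ lie in
$[\varepsilon(\lambda'),\varepsilon(\lambda)]$. It suffices to show that
$\varepsilon(\lambda')\to\varepsilon(\lambda)$ as $\lambda'$ decreases to
$\lambda$.

If $\varepsilon_0<\infty$, let $S^0$ attain \eqref{eq.eps0} and put
$\theta=\lambda/\lambda'$. By convexity of the divergence, if $S$ is feasible
for $\varepsilon(\lambda')$ then $\theta S+(1-\theta)S^0$ is feasible for
$\varepsilon(\lambda)$, and consequently
\[
\varepsilon(\lambda')\le\varepsilon(\lambda)
\le\theta\,\varepsilon(\lambda')+(1-\theta)\varepsilon_0 .
\]
The claim follows as $\theta\to1$. If $\varepsilon_0=\infty$, note that the
finite values of $\DD(\cdot\|P_Y)$ are bounded. Part 2 of Theorem \ref{th.ks}
then forces $\varepsilon(\lambda)=\infty$ on some interval $(0,\lambda_0)$, where
the claim is trivial.
\end{proof}

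Outside this range the strict inequality in \eqref{eq.eps} can matter. Take
$P_X$ uniform on $\{0,1\}$, $P_Y(0)=1$, Hamming distortion, $\Lm=0$ and
$\lambda=1$. Then $\bar\varepsilon(1)=0$, whereas $P_{fn}(\Lambda^n_1)=0$ for
every $n$, in agreement with $\varepsilon(1)=\infty$.

\end{document}
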